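# Beyond the Gaussian Limit: Large ResNets Train as Lévy Mean ODEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaintron, Chizat and Maass proved that gradient descent on a ResNet of depth $L$, hidden width $M$ and embedding dimension $D$ has a large-scale limit. This limit sees the initial weights only through their variance, and its hidden states never leave the span of the embedding matrices. We ask which limits the same scaling admits when the law of an initial weight may change shape with $D$, as it does for sparse initialization.

Under a uniform tail bound, we find all of them. They are Mean ODEs driven by two Lévy noises. For bounded embeddings, unclipped gradient descent converges to them at rate $O\big(\frac1L+\sqrt{\frac D{LM}}+\frac1{\sqrt D}\big)$, plus a Wasserstein distance between initialization laws. For symmetric weights, Gaussian universality is equivalent to Lindeberg's condition.

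The new limits behave differently from the Gaussian one. With sparse weights, the hidden states span an infinite-dimensional space after one gradient step. With suitable tied embeddings, the sparse limit fits data that the Gaussian limit cannot fit at any training time.

## 1 Introduction

The large-scale limit of ResNet training found in [CCM26a] has a surprising feature. Although the embedding dimension $D$ diverges, the hidden states occupy at most $d_{\rm in}+d_{\rm out}$ directions, those already present in the embedding matrices ([CCM26a, Section 4.3], [CCM26b]). The limit is also universal: all subgaussian initializations with given variances lead to it. One could conclude that this collapse is forced by the architecture and its scaling.

We keep the architecture, the learning rates, the independence of the weights and their first two moments, and ask:

*What are all the large-scale limits of training, and do any of them use more of the embedding space?*

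The question comes from the cavity argument of [CCM26a], which expands the output of a unit to first order in one of its initial weights. This linearization is what confines the hidden states, and it requires each single weight to have a small effect. That fails when a unit starts with a bounded number of nonzero weights. We show that a limit still exists, with a finite difference in place of the derivative, and that the confinement then breaks.

### 1.1 Gradient descent from a general i.i.d. initialization

**The model.** Let $\langle g,g'\rangle=\frac1D\sum_dg^dg'^d$ on $\mathbb R^D$, with norm $\|\cdot\|$. There are $n=LM$ units, and unit $j$ lies in layer $\ell(j)=\lceil j/M\rceil$. The ResNet of [CCM26a] is

$$
h^0=W_{\rm in}x,\qquad h^\ell=h^{\ell-1}+\frac1n\sum_{\ell(j)=\ell}\rho(P_j)v_j,\qquad P_j=\langle u_j,h^{\ell(j)-1}\rangle,\qquad \hat y=\frac1DW_{\rm out}^\top h^L. \tag{1}
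$$

**Training.** The embeddings are frozen. We run gradient descent (GD) on $\frac1N\sum_{i=1}^N\mathrm{loss}_i(\hat y(x_i))$ with learning rates $\eta_unD$ and $\eta_vnD$, where $\eta_u,\eta_v\ge0$. For sample $i$, the backward pass is

$$
b^L=W_{\rm out}\nabla\mathrm{loss}_i(\hat y),\qquad b^{\ell-1}=b^\ell+\frac1n\sum_{\ell(j)=\ell}\rho'(P_j)Q_ju_j,\qquad Q_j=\langle v_j,b^{\ell(j)}\rangle .
$$

With the summands evaluated at step $k$ on sample $i$, the updates are

$$
u_{k+1,j}=u_{k,j}-\frac{\eta_u}N\sum_i\rho'(P_j)Q_jh^{\ell(j)-1},\qquad v_{k+1,j}=v_{k,j}-\frac{\eta_v}N\sum_i\rho(P_j)b^{\ell(j)}. \tag{2}
$$

**Assumption 1.** The activation $\rho$ is $C^5$, with bounded derivatives of orders $1$ to $5$. Each $\nabla\mathrm{loss}_i$ is Lipschitz. The rows $W^d=(W^d_{\rm in},W^d_{\rm out})$ are i.i.d. with a subgaussian law $\pi$. Tied embeddings are allowed.

**Initialization.** All entries of the $u_{0,j}$ and $v_{0,j}$ are independent, and independent of the embeddings. They are distributed as $D\xi_u$ and $D\xi_v$, whose laws may depend on $D$, with

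$$\mathbb E\xi_u=\mathbb E\xi_v=0,\qquad D\,\mathbb E\xi_u^2=\sigma_u^2>0,\qquad D\,\mathbb E\xi_v^2=\sigma_v^2>0 .$$

The entries thus have the variances $D\sigma_u^2$ and $D\sigma_v^2$ of the maximal local update regime [Chi25]. The probability measure

$$
\kappa_u^D(dz)=\sigma_u^{-2}D\,z^2\,\mathbb P(\xi_u\in dz) \tag{3}
$$

records how the variance is shared among weights of different sizes. We define $\kappa_v^D$ in the same way. Fix $c_0,C_0>0$, and let $\mathcal K$ be the set of probability measures on $\mathbb R$ with $\int e^{c_0|z|}\kappa(dz)\le C_0$.

**Assumption 2.** For every $D$, the measures $\kappa_u^D$ and $\kappa_v^D$ belong to $\mathcal K$.

### 1.2 Main limit theorem

Section 2.1 associates to each pair $\kappa_u,\kappa_v\in\mathcal K$ a training dynamics, the *Lévy Mean ODE*. Its predictor $y_k(x)$ is deterministic. Its hidden state $H_k(s,x)$ at depth $s\in[0,1]$ is a function in $L^2(\pi)$. We write $\mathcal W_2$ for the quadratic Wasserstein distance.

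**Theorem 1.1 (Quantitative Lévy limit).** *Let Assumptions 1 and 2 hold, and let $K\in\mathbb N$ and $\kappa_u,\kappa_v\in\mathcal K$. Set $R_D=1$ if $\pi$ has compact support, and $R_D=\log(eD)$ otherwise. Define*

$$
\Delta=\max_{k\le K,\ i\le N,\ \ell\le L}\ \big|\hat y_k(x_i)-y_k(x_i)\big|\vee\Big\|h_k^\ell(x_i)-\big(H_k(\ell/L,x_i)(W^d)\big)_{d\le D}\Big\| .
$$

*There is $c>0$, depending only on $K,\rho,\pi,c_0,C_0,\eta_u,\eta_v,\sigma_u,\sigma_v$, the data and the losses, with the following property. If $D\log^c(eLM)\le LM$ and $\delta\in(0,1)$, then with probability at least $1-\delta$,*

$$
\Delta\le\frac{cR_D^c}{\sqrt\delta}\Big(\frac1L+\sqrt{\frac D{LM}}+\frac1{\sqrt D}+\mathcal W_2(\kappa_u^D,\kappa_u)+\mathcal W_2(\kappa_v^D,\kappa_v)\Big), \tag{4}
$$

*whenever this bound is at most $1$.*

**Corollary 1.2 (Classification).** *Let Assumption 1 hold with $\pi$ compactly supported. Let $D,L\to\infty$ with $D\log^c(LM)/(LM)\to0$ for every $c$.*

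1. *Under Assumption 2, every subsequence has a further subsequence along which $(\kappa_u^D,\kappa_v^D)$ converges weakly to some $(\kappa_u,\kappa_v)$. Along it, $\Delta\to0$ in probability for every $K$.*
2. *Every pair of probability measures with an exponential moment is the limit of $(\kappa_u^D,\kappa_v^D)$ for an initialization that satisfies Assumption 2 with some $c_0,C_0$.*

A few comments help to read these statements.

- *(Dense weights.)* Let $\xi=X/\sqrt D$ for a fixed subgaussian $X$. Then $\mathcal W_2(\kappa^D,\delta_0)^2=\mathbb EX^4/(\sigma^2D)$. The pair $(\delta_0,\delta_0)$ gives the Gaussian limit, and (4) has the three terms found in [CCM26a].
- *(Sparse weights.)* Let $\xi=\pm\sigma/\sqrt\lambda$ with probability $\lambda/(2D)$ each, and $\xi=0$ otherwise. This is an i.i.d. variant of the sparse initialization of [Mar10], with $\lambda\in[1,D]$ nonzero entries per weight vector on average. The zero entries are trained too. Here $\kappa^D=\frac12(\delta_{\sigma/\sqrt\lambda}+\delta_{-\sigma/\sqrt\lambda})$. For fixed $\lambda$, the Wasserstein terms in (4) vanish when $\kappa$ is this measure. For bounded embeddings, the Gaussian limit returns as soon as $\lambda\to\infty$, however slowly.
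- *(Test inputs.)* These can be added as samples with zero loss, after rescaling the learning rates.
- *(Scope.)* We do not treat weights of infinite variance or trained embeddings. Unlike those of [CCM26b], our constants depend on $N$, $d_{\rm in}$ and $d_{\rm out}$. Our dependence on $\delta$ is polynomial.

Theorems 2.3 and 2.4 below show that the new limits are distinct, that they can have infinite rank, and that they can learn functions that the Gaussian limit cannot.

### 1.3 Related work

**Large-scale limits of ResNets.** The Mean ODE approximation at fixed $D$, with rate $1/L+\sqrt{D/(LM)}$, is due to Chizat [Chi25]. The large-$D$ limit was derived formally in [BCP24] and proved in [CCM26a], from which we take the cavity approach and the skeleton maps.

The closest later work is [CCM26b]. It identifies that limit as GD on a Gaussian Mean ODE. It also removes clipping, and removes the condition $D=O(M)$ by grouping layers. We use its formulation of Mean ODEs through linear maps into $L^2(\Omega)$, and we also group layers. Faster rates for the outputs are proved in [GR26]. All the large-$D$ limits in these works are Gaussian, as are those in the universality theorem of [GY22] for Tensor Programs.

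**Non-Gaussian wide networks.** Stable and infinitely divisible limits are known for networks at initialization [Nea96, Lee+23], and for shallow networks in the kernel regime [FFP22]. Benefits of sparse initialization for learning parities with shallow networks appear in [Ede+23]. We know of no earlier Lévy limit for deep networks that learn features. Feature learning matters here: the tangent kernel at initialization does not depend on $\kappa_v$, while the trained network does.

**Probabilistic tools.** The measure (3) comes from Kolmogorov's description of limit laws with finite variance [GK54]. Identity (10) below is the zero-bias identity [GR97], and Lemma 3.1 is a form of the Stein identity for infinitely divisible laws [AH19]. Bounding a triangular truncation by bisection is classical; see [KP70].

### 1.4 Notations

- The letter $C$ denotes constants with the same dependencies as $c$ in Theorem 1.1. We write $X\lesssim Y$ for $X\le CR_D^CY$.
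- $\mathbb E_W$ is the expectation given the embeddings.
- For $X\in\mathbb R^m$, we set $|X|_m^2=\frac1m\sum_jX_j^2$.
- An index $a=(k,i)$ stands for a step $k\le K$ and a sample, so that $H_a(s)=H_k(s,x_i)$. We write $a'\prec k$ if the step of $a'$ is less than $k$.
- A function is *$m$-tame* if it is $C^m$ and its derivatives of orders $0$ to $m$ are bounded by $C(1+|z|)^C$.
- We set $\epsilon_D=D^{-1/2}+\mathcal W_2(\kappa_u^D,\kappa_u)+\mathcal W_2(\kappa_v^D,\kappa_v)$ and $\varepsilon=1/L+\sqrt{D/n}+\epsilon_D$.

## 2 Main results on Lévy Mean ODEs

### 2.1 Lévy noises and limit dynamics

Let $\mathcal H=L^2(\pi)$, with variable $w=(w_{\rm in},w_{\rm out})$. Its inner product and norm are also written $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. A *Lévy noise* with parameters $(\sigma,\kappa)$ is a linear map $U:\mathcal H\to L^2(\Omega)$ such that

$$
\log\mathbb Ee^{\mathrm iUg}=\sigma^2\iint\frac{e^{\mathrm izg(w)}-1-\mathrm izg(w)}{z^2}\,\kappa(dz)\,\pi(dw). \tag{5}
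$$

At $z=0$ the integrand is $-g(w)^2/2$. To construct $U$, take a Gaussian white noise of intensity $\sigma^2\kappa(\{0\})\pi$. Add the integral of $zg(w)$ against an independent compensated Poisson measure of intensity $\sigma^2z^{-2}\mathbf 1_{z\ne0}\kappa(dz)\pi(dw)$.

The variable $Ug$ is centered. For $m\ge2$ and $g\in L^m(\pi)$, its $m$-th cumulant is

$$
\sigma^2\int z^{m-2}\,d\kappa\int g^m\,d\pi. \tag{6}
$$

In particular, $U$ and its adjoint $U^*$ have norm $\sigma$.

**Definition 2.1 (Lévy Mean ODE).** Let $U,V$ be independent Lévy noises with parameters $(\sigma_u,\kappa_u)$ and $(\sigma_v,\kappa_v)$. Start from $\Delta U_0=\Delta V_0=0$, and put $U_k(s)g=Ug+\langle\Delta U_k(s),g\rangle$ and $V_k(s)g=Vg+\langle\Delta V_k(s),g\rangle$. The forward and backward passes are

$$
H_k(0,x)=w_{\rm in}\cdot x,\qquad P_k=U_kH_k,\qquad\partial_sH_k=V_k^*\rho(P_k),\qquad y_k(x)=\int H_k(1,x)\,w_{\rm out}\,d\pi, \tag{7}
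$$

$$
B_k(1,x_i)=w_{\rm out}\cdot\nabla\mathrm{loss}_i(y_k(x_i)),\qquad Q_k=V_kB_k,\qquad\partial_sB_k=-U_k^*[\rho'(P_k)Q_k]. \tag{8}
$$

With the summands evaluated at $(s,x_i)$, the updates are

$$
\Delta U_{k+1}=\Delta U_k-\frac{\eta_u}N\sum_i\rho'(P_k)Q_kH_k,\qquad\Delta V_{k+1}=\Delta V_k-\frac{\eta_v}N\sum_i\rho(P_k)B_k. \tag{9}
$$

**Proposition 2.2 (Well-posedness).** *The system (7)–(9) has a unique solution with $H_k,B_k\in C^1([0,1];\mathcal H)$ and $\Delta U_k,\Delta V_k\in C([0,1];L^2(\Omega;\mathcal H))$. On the training inputs and for $k\le K$, the corresponding norms are at most $C$.*

### 2.2 Properties of the new limits

One step of training is enough to tell the limits apart.

**Theorem 2.3 (Rank and identifiability).** *Let $\rho=\tanh$ and $d_{\rm in}=d_{\rm out}=1$. Let $\pi=\pi_0\otimes\pi_0$, where $\pi_0$ is centered and subgaussian, with unit variance and infinite support. Train on one input $x_1$ with the loss $\frac12(y-1)^2$.*

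1. *Let $\eta_u>0$, $x_1\neq0$ and $s\in(0,1]$. The span of $\{H_1(s,x):|x|\le1\}$ has dimension at most $2$ if $\kappa_v=\delta_0$. It has infinite dimension for every other $\kappa_v\in\mathcal K$.*
2. *Fix $\sigma_u,\sigma_v$. Among symmetric measures in $\mathcal K$, the pair $(\kappa_u,\kappa_v)$ is determined by the function $(x,x_1,\eta_u,\eta_v)\mapsto y_1(x)$.*

Take $\pi_0$ bounded, and combine part 2 with Corollary 1.2. For symmetric initializations satisfying Assumption 2, the ResNet outputs converge to the Gaussian limit for all data and learning rates **if and only if**

$$D\,\mathbb E\big[\xi_u^2\mathbf 1_{|\xi_u|>t}+\xi_v^2\mathbf 1_{|\xi_v|>t}\big]\to0\qquad\text{for all }t>0 .$$

This is Lindeberg's condition, and it says exactly that $\kappa_u^D,\kappa_v^D\to\delta_0$.

The choice of limit also changes what can be learned. For $\alpha\in(0,\frac12)$, let $\pi_\alpha$ be the symmetric law on $\mathbb R$ under which $|w|=(2\alpha)^{-1/2}$ with probability $\alpha$, and $|w|=(2-2\alpha)^{-1/2}$ otherwise. It has unit variance, half of which is carried by a fraction $\alpha$ of outliers.

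**Theorem 2.4 (A separation for tied embeddings).** *Let $\rho=\tanh$, $d_{\rm in}=d_{\rm out}=1$ and $w_{\rm in}=w_{\rm out}=w\sim\pi_\alpha$. Take inputs with $|x_1|,\dots,|x_N|$ distinct and nonzero, arbitrary labels $y_i^*$, and the losses $\frac12(y-y_i^*)^2$. Let $\mathcal L_k$ be the training loss of the limit at step $k$.*

1. *If $\kappa_u=\kappa_v=\delta_0$, then $y_k$ is strictly increasing and $y_k(0)=0$, for all $k$, $\alpha$ and learning rates.*
2. *If $\kappa_u(\{0\})=0$, there are $\alpha_0,\eta_0,c_*>0$ such that $\mathcal L_k\le e^{-c_*\eta_vk}\mathcal L_0$ for all $k$, whenever $\alpha\le\alpha_0$, $\eta_u=0$ and $\eta_v\le\eta_0$.*

Part 1 combines the known confinement with the usual obstruction for one-dimensional flows [DDT19]. Part 2 applies to sparse initialization with any fixed $\lambda$.

For example, take the single sample $1\mapsto-1$. By Theorem 1.1, large sparsely initialized ResNets reach any prescribed accuracy in a number of steps that does not depend on their size. Gaussian weights of the same variance, with the same embeddings, leave the loss above $1/2$ after any fixed number of steps. Both statements hold with probability tending to one.

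### 2.3 Heuristic derivation by the cavity method

Let $\tau$ be uniform on $[0,1]$, and let $J_v^D\sim\kappa_v^D$ and $J_v\sim\kappa_v$. These auxiliary variables are independent of the network and of the noises, and $\tau$ is independent of $(J_v^D,J_v)$. Since $\xi_v$ is centered, every $1$-tame $F$ satisfies the exact identity

$$
\mathbb E[D\xi_vF(\xi_v)]=\mathbb E[D\xi_v(F(\xi_v)-F(0))]=\sigma_v^2\,\mathbb EF'(\tau J_v^D). \tag{10}
$$

After some training, the activation of a unit depends on its initial weight $v=D\xi_v$ through sums $S=\sum_d\xi_v^db^d$, where $b$ is a past backward state. Coordinate $d$ of the forward drift then contains $\mathbb E[f(S)D\xi_v^d]$. Treating $b$ as fixed, (10) shows that this is close to

$$\sigma_v^2\,\mathbb E\big[f'(S+\tau J_vb^d)\big]\,b^d .$$

If $J_v=0$, the coefficient of $b^d$ does not depend on $d$, so the drift is parallel to $b$. Otherwise the drift is in general a nonlinear function of $b$, applied coordinate by coordinate. This creates new directions.

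**Organisation of the proofs.** Section 3 constructs the limit. Section 4 proves Theorem 1.1 and Corollary 1.2, using a limit theorem from Appendix A. Section 5 proves Theorems 2.3 and 2.4.

## 3 Construction of the limit dynamics

### 3.1 Well-posedness and the adjoint of a noise

*Proof of Proposition 2.2.* Suppose that the increments at step $k$ are continuous and bounded by $C$. Then $U_k(s)$ and $V_k(s)$ are bounded by $C$ and continuous in operator norm. The vector field in (7) is continuous in $s$ and uniformly Lipschitz in $H_k$, so it has a unique solution.

The field in (8) is linear and uniformly bounded. It is continuous in $s$ by dominated convergence, because $\rho'$ is bounded. Grönwall's lemma bounds both solutions. The updates (9) are continuous and bounded for the same reasons, which closes the induction. ∎

**Lemma 3.1 (Adjoint formula).** *Let $\mathbf g\in\mathcal H^m$ have polynomial growth, and let $f$ be $C^1$ with $\nabla f$ of polynomial growth. Then, for $\pi$-a.e. $w$,*

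$$
V^*[f(V\mathbf g)](w)=\sigma_v^2\,\mathbb E\big[\nabla f\big(V\mathbf g+\tau J_v\mathbf g(w)\big)\big]\cdot\mathbf g(w). \tag{11}
$$

*The same formula holds for $U$, with $\sigma_u$ and $J_u\sim\kappa_u$.*

*Proof.* First take $f(z)=e^{\mathrm i\theta\cdot z}$, and let $g'\in\mathcal H$. Differentiate (5) at $\theta\cdot\mathbf g$ in the direction $g'$. This gives

$$
\mathbb E[f(V\mathbf g)Vg']=\sigma_v^2\iint g'(w)\,\frac{\mathbb E[f(V\mathbf g+z\mathbf g(w))-f(V\mathbf g)]}z\,\kappa_v(dz)\pi(dw),
$$

which is (11) tested against $g'$. Fourier inversion extends the identity to $C_c^\infty$. All moments of $V\mathbf g$, $\mathbf g$ and $J_v$ are finite, so truncation and mollification give the general case. ∎

By conditioning, we may apply (11) to functions that also depend on the other noise. In particular, $V^*$ vanishes on functions of $U$.

### 3.2 Skeleton maps and regularity

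For $z=(z_a^h,z_a^b)_a$ and $a=(k,i)$, define recursively $\phi_a=\rho(p_a)$ and $\psi_a=\rho'(p_a)q_a$, where

$$
p_a(s,z)=z_a^h-\frac{\eta_u}N\sum_{a'\prec k}\langle H_{a'}(s),H_a(s)\rangle\psi_{a'},\qquad q_a(s,z)=z_a^b-\frac{\eta_v}N\sum_{a'\prec k}\langle B_{a'}(s),B_a(s)\rangle\phi_{a'}. \tag{12}
$$

By induction, these four functions are $4$-tame in $z$ and bounded by $C(1+|z|)$, uniformly in $s$. We write $\nabla_h$ and $\nabla_b$ for gradients in $z^h$ and $z^b$.

Put $\mathbf H=(H_a)_a$, $\mathbf B=(B_a)_a$ and $\mathbf Z(s)=(U\mathbf H(s),V\mathbf B(s))$. Summing (9) shows that $P_a=p_a(s,\mathbf Z(s))$ and $Q_a=q_a(s,\mathbf Z(s))$. With all skeleton maps evaluated at $(s,\mathbf Z(s))$, we obtain

$$
\partial_sH_a=V^*\phi_a-\frac{\eta_v}N\sum_{a'\prec k}\mathbb E[\phi_a\phi_{a'}]B_{a'},\qquad-\partial_sB_a=U^*\psi_a-\frac{\eta_u}N\sum_{a'\prec k}\mathbb E[\psi_a\psi_{a'}]H_{a'}. \tag{13}
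$$

**Lemma 3.2.** *For every $s$, the functions $H_a,B_a,\partial_sH_a,\partial_sB_a$ are bounded $\pi$-a.e. by $C(1+|w|)^C$. The maps $s\mapsto\partial_sH_a$ and $s\mapsto\partial_sB_a$ are $C$-Lipschitz into $\mathcal H$.*

*Proof.* Assume the pointwise bounds for all steps before $k$. By (6), the components of $\mathbf Z$ from those steps have bounded moments of every order. Call them the past variables.

For $a=(k,i)$, the variable $\phi_a$ depends on $V$ only through the past variables. Since $\rho'$ is bounded, $|\nabla_b\phi_a|$ is at most a polynomial in the past variables. Formulas (11) and (13) therefore give the bound on $\partial_sH_a$. Integration in $s$ gives the bound on $H_a$.

Next, $\psi_a$ depends on $U$ only through the past variables and $UH_a$, so (11) now applies to it. Moreover, $|\nabla_h\psi_a|$ is at most $1+|z_a^b|$ times a polynomial in the past variables. Since $\|VB_a\|_{L^2}\le C$, the Cauchy–Schwarz inequality gives the bounds on $\partial_sB_a$ and $B_a$.

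These bounds and (6) give $\|\mathbf Z(s)-\mathbf Z(s')\|_{L^4}\le C|s-s'|$. The coefficients in (12) are also Lipschitz in $s$. Hence $\phi_a(s,\mathbf Z(s))$ and $\psi_a(s,\mathbf Z(s))$ are Lipschitz into $L^2(\Omega)$, and the last claim follows from (13). ∎

## 4 Quantitative convergence

We use the limit to build an approximate solution of the finite equations. We then show that these equations are stable around it. Since we do not clip, each GD step multiplies the error of a unit by an unbounded factor. We absorb these factors with weighted norms, giving up one power of the weight at each step.

### 4.1 The reference network and a priori estimates

From now on, $u_j$ and $v_j$ denote the initial weights. Put $s_\ell=\ell/L$, $\bar h_a^\ell=(H_a(s_\ell)(W^d))_d$ and $\bar b_a^\ell=(B_a(s_\ell)(W^d))_d$. For a unit $j$ in layer $\ell$, let

$$\mathbf S_j=\big(\langle u_j,\bar h_a^\ell\rangle,\langle v_j,\bar b_a^\ell\rangle\big)_a,\qquad\Lambda_j=(1+|\mathbf S_j|^2)^{1/2}.$$

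We write $\Lambda$ for the operator that multiplies the $j$-th entry by $\Lambda_j$. Let $\bar P_{a,j},\bar Q_{a,j},\bar\phi_{a,j},\bar\psi_{a,j}$ be the values of $p_a,q_a,\phi_a,\psi_a$ at $(s_\ell,\mathbf S_j)$. Each is bounded by $C\Lambda_j$. The reference weights and passes are

$$
\bar u_{k,j}=u_j-\frac{\eta_u}N\sum_{a'\prec k}\bar\psi_{a',j}\bar h_{a'}^\ell,\qquad\bar v_{k,j}=v_j-\frac{\eta_v}N\sum_{a'\prec k}\bar\phi_{a',j}\bar b_{a'}^\ell,
$$

$$
\tilde h_a^\ell=\bar h_a^0+\frac1n\sum_{\ell(j)\le\ell}\bar\phi_{a,j}\bar v_{k,j},\qquad\tilde b_a^\ell=\bar b_a^L+\frac1n\sum_{\ell(j)>\ell}\bar\psi_{a,j}\bar u_{k,j}.
$$

Given the embeddings, the reference units are independent. Their defects in the finite equations are

$$
\zeta^h_{a,j}=\langle\bar u_{k,j},\tilde h_a^{\ell(j)-1}\rangle-\bar P_{a,j},\qquad\zeta^b_{a,j}=\langle\bar v_{k,j},\tilde b_a^{\ell(j)}\rangle-\bar Q_{a,j},\qquad\zeta_a^y=\tfrac1DW_{\rm out}^\top\bar h_a^L-y_k(x_i).
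$$

We collect them in

$$
\zeta=\frac1L+\max_{a,\ell}\Big(\|\tilde h_a^\ell-\bar h_a^\ell\|+\|\tilde b_a^\ell-\bar b_a^\ell\|+|\Lambda^{K+1}\zeta_a^h|_n+|\Lambda^{K+1}\zeta_a^b|_n+|\zeta_a^y|\Big).
$$

Let $q\ge1$ be an exponent valid in Lemma 3.2. Let $\mathcal A_W$ be the event that $\max_d|W^d|\le CR_D$ and $\frac1D\sum_d(1+|W^d|)^{2q}\le C$. A union bound and Chebyshev's inequality give $\mathbb P(\mathcal A_W^c)\le C/D$. On this event:

- the vectors $\bar h_a^\ell,\bar b_a^\ell$ and the columns of $W_{\rm out}$ have norm at most $C$;
- their entries are $\lesssim1$;
- $\|\bar h_a^\ell-\bar h_a^{\ell-1}\|\le C/L$.

**Lemma 4.1 (Weighted moments).** *On $\mathcal A_W$, for all integers $0\le r\le K+2$ and all $g\in\mathbb R^D$,*

$$\mathbb E_W\Lambda_j^2\le C,\qquad\mathbb E_W\Lambda_j^{2r}\lesssim1,\qquad\mathbb E_W\big[\Lambda_j^{2r}\big(\langle u_j,g\rangle^2+\langle v_j,g\rangle^2\big)\big]\lesssim\|g\|^2.$$

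*Proof.* The first bound follows from $\mathbb E\langle u_j,g\rangle^2=\sigma_u^2\|g\|^2$ and its analogue for $v_j$. For $m\ge2$, the joint cumulant of $\langle u_j,g_1\rangle,\dots,\langle u_j,g_m\rangle$ is

$$D\,\mathrm{cum}_m(\xi_u)\cdot\frac1D\sum_dg_1^d\cdots g_m^d .$$

By Assumption 2, $D|\mathrm{cum}_m(\xi_u)|\le CD\,\mathbb E|\xi_u|^m\le C$ for each fixed $m$. Suppose that $t\le2$ of the vectors equal $g$, and that the others have entries $\lesssim1$. The cumulant is then $\lesssim\|g\|^t$. The same holds for $v_j$, and cumulants mixing $u_j$ and $v_j$ vanish. Expand the polynomial $\Lambda_j^{2r}$ and apply the moment–cumulant formula. ∎

For a family $f=(f_j)_{j\le n}$ of vectors in $\mathbb R^D$ and $I\subset[1:n]$, set

$$\|f\|_{{\rm op},I}^2=\sup_{\|g\|=1}\frac1n\sum_{j\in I}\langle f_j,g\rangle^2,\qquad\|f\|_{F,I}^2=\frac1n\sum_{j\in I}\|f_j\|^2.$$

The first norm is at most the second. We drop $I$ when $I=[1:n]$. Let $\mu=\log^{-2}(en)$.

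**Lemma 4.2 (Concentration).** *Suppose that $D\log^c(en)\le n$ with $c$ large enough. On $\mathcal A_W$, the following event $\mathcal A$ has conditional probability at least $1-C/n$: for every interval $I\subset[1:n]$,*

$$
\|u\|_{{\rm op},I}^2+\|v\|_{{\rm op},I}^2+\frac1n\sum_{j\in I}\Lambda_j^2\le C\Big(\frac{|I|}n+\mu\Big), \tag{14}
$$

$$
\|\Lambda^{K+1}u\|_{{\rm op},I}^2+\|\Lambda^{K+1}v\|_{{\rm op},I}^2+\frac1n\sum_{j\in I}\Lambda_j^{2K+4}\lesssim\frac{|I|}n+\mu. \tag{15}
$$

*Proof.* We may assume $n\ge2$. The matrix Chernoff inequality [Tro12, Theorem 1.1] implies the following. If $X_j$ are independent positive semidefinite $m\times m$ matrices of norm at most $R$, then

$$
\mathbb P\Big(\Big\|\sum X_j\Big\|\ge t\Big)\le me^{-t/R}\qquad\text{for }t\ge e^2\Big\|\sum\mathbb EX_j\Big\|. \tag{16}
$$

We first bound the size of each unit. For $t=C\log(en)$,

$$D\,\mathbb P(|\xi_u|>t)\le\sigma_u^2t^{-2}\kappa_u^D(|z|>t)\le Cn^{-2}.$$

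Apply (16) with $m=1$ to the variables $(\xi_u^d)^2\mathbf 1_{|\xi_u^d|\le t}$. It shows that $\|u_j\|^2=D\sum_d(\xi_u^d)^2\le CD\log^3(en)$, except with probability $Cn^{-2}$. Next, if $\max_d|g^d|\le c_0$, the inequality $e^x\le1+x+\frac12x^2e^{|x|}$ gives

$$\mathbb Ee^{\pm\langle u_j,g\rangle}\le\exp(\sigma_u^2c_0^2C_0/2).$$

The same estimates hold for $v_j$. Hence $\Lambda_j\lesssim\log(en)$, except with probability $Cn^{-2}$. Note also that $R_D\le\log(en)$.

Each quantity in (14) and (15) is $1/n$ times the norm of a sum of independent positive operators, or of nonnegative scalars. Outside an event of probability $C/n$, all summands have norm at most $R=CD\log^C(en)$. Replace by zero any summand whose norm exceeds $R$. The mean of each summand has norm at most some $A\ge1$, where $A=C$ in (14), and $A=CR_D^C$ in (15) by Lemma 4.1.

Split $[1:n]$ into consecutive groups of $\lceil\mu n\rceil$ units, the last possibly smaller. By (16), the sum over one group exceeds $e^2A\lceil\mu n\rceil$ with probability at most $De^{-\mu n/R}$. This is at most $n^{-2}$ for $c$ large. Take a union bound over the groups, and cover $I$ by at most $|I|/\lceil\mu n\rceil+2$ of them. ∎

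### 4.2 Proofs of Theorem 1.1 and Corollary 1.2

The theorem rests on two estimates, proved in Section 4.3.

**Proposition 4.3 (Consistency).** *We have $\mathbb E[\mathbf 1_{\mathcal A_W}\zeta^2]\lesssim\varepsilon^2$.*

**Proposition 4.4 (Stability).** *There is $C_1$ such that, on $\mathcal A_W\cap\mathcal A$, the condition $C_1R_D^{C_1}\zeta\le1$ implies $\Delta\lesssim\zeta$.*

*Proof of Theorem 1.1.* If the bound in (4) is at most $1$, then $\delta\ge c^2/D$. Since $n\ge D$, the event $\mathcal A_W\cap\mathcal A$ fails with probability at most $C/D\le\delta/2$ for $c$ large. By Proposition 4.3 and Markov's inequality, $\zeta\lesssim\varepsilon/\sqrt\delta$ on $\mathcal A_W$, outside an event of probability $\delta/2$. For $c$ large, the condition of Proposition 4.4 then holds, and (4) follows. ∎

*Proof of Corollary 1.2.* The set $\mathcal K$ is weakly compact, and weak convergence in $\mathcal K$ implies convergence in $\mathcal W_2$. Part 1 therefore follows from Theorem 1.1.

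For part 2, let $\kappa$ have an exponential moment, and put $\Psi(\theta)=\sigma^2\int(e^{\theta z}-1-\theta z)z^{-2}\kappa(dz)$ for $\theta$ near $0$. Let $\xi$ have the infinitely divisible law with $\mathbb Ee^{\theta\xi}=e^{\Psi(\theta)/D}$. It is centered with variance $\sigma^2/D$, and

$$\int e^{\theta z}d\kappa^D=\sigma^{-2}\big(\Psi''(\theta)+\Psi'(\theta)^2/D\big)e^{\Psi(\theta)/D}\longrightarrow\int e^{\theta z}d\kappa .$$

This gives both a uniform exponential moment and weak convergence. ∎

### 4.3 Proof of the intermediate estimates

**Lemma 4.5 (Nonlinear cavity formula).** *Fix a unit $j$, and write $\mathbf S=\mathbf S_j$ and $\mathbf Z=\mathbf Z(s_{\ell(j)})$. Let $f$ be $4$-tame and let $|g(w)|\le C(1+|w|)^C$. For every coordinate $d$,*

$$
\big\|\mathbb E_W[f(\mathbf S)v_j^d]-V^*[f(\mathbf Z)](W^d)\big\|_{L^2}+\big\|\big(\mathbb E_Wf(\mathbf S)-\mathbb Ef(\mathbf Z)\big)g(W^d)\big\|_{L^2}\le C\epsilon_D .
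$$

*The same holds with $(u_j,U)$ in place of $(v_j,V)$.*

*Proof.* We omit the depth. Write $\mathbf S=\sum_dY^d$ with $Y^d=(\xi_u^d\mathbf H(W^d),\xi_v^d\mathbf B(W^d))$. The cavity sum $\mathbf S^{(d)}=\mathbf S-Y^d$ is independent of $W^d$. The bound on the second term follows from the two estimates of Lemma A.1, using Hölder's inequality for the first and this independence for the second.

For the first term, apply (10) to $\xi_v^d$:

$$
\mathbb E_W[f(\mathbf S)v_j^d]=\sigma_v^2\,\mathbb E_W\Big[\nabla_bf\Big(\mathbf S^{(d)}+\big(\xi_u^d\mathbf H(W^d),\tau J_v^D\mathbf B(W^d)\big)\Big)\Big]\cdot\mathbf B(W^d).
$$

Couple $J_v^D$ and $J_v$ optimally. Replace $J_v^D$ by $J_v$, and $\xi_u^d$ by $0$. By tameness and the conditional Cauchy–Schwarz inequality, this costs at most $C\epsilon_D$ in $L^2$. The resulting expression is $\mathbb E_Wf_{W^d}(\mathbf S^{(d)})$, where

$$f_w(z)=\sigma_v^2\,\mathbb E\big[\nabla_bf\big(z+(0,\tau J_v\mathbf B(w))\big)\big]\cdot\mathbf B(w).$$

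The functions $(1+|w|)^{-C}f_w$ are $3$-tame, uniformly in $w$. Apply Lemma A.1 conditionally on $W^d=w$. This proves the claim, because $\mathbb Ef_w(\mathbf Z)=V^*[f(\mathbf Z)](w)$ by Lemma 3.1. ∎

*Proof of Proposition 4.3.*

**The reference passes.** All moments of $\mathbf S_j$ are bounded (see Appendix A), and

$$\mathbb E\|v_j\|^4\le D^2(\sigma_v^4+D\,\mathbb E\xi_v^4)\le CD^2 .$$

Hence $\mathbb E\|\bar\phi_{a,j}\bar v_{k,j}\|^2\le CD$. Conditional independence and Doob's inequality give

$$\mathbb E\max_\ell\|\tilde h_a^\ell-\mathbb E_W\tilde h_a^\ell\|^2\le CD/n .$$

By Lemma 4.5 and (13), coordinate $d$ of $\mathbb E_W[\bar\phi_{a,j}\bar v_{k,j}]$ is within $C\epsilon_D$ of $\partial_sH_a(s_\ell)(W^d)$ in $L^2$, where $\ell=\ell(j)$. By Lemma 3.2, the latter is within $C/L$ in $L^2$ of coordinate $d$ of $L(\bar h_a^\ell-\bar h_a^{\ell-1})$. Summing over layers gives

$$\mathbb E\max_\ell\|\tilde h_a^\ell-\bar h_a^\ell\|^2\le C\varepsilon^2 .$$

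The same argument, in the reverse order of layers, applies to $\tilde b_a$.

**The defects.** Let $\gamma_\ell$ be the maximum over $a,a'$ of $|\langle\bar h_a^\ell,\bar h_{a'}^\ell\rangle-\langle H_a(s_\ell),H_{a'}(s_\ell)\rangle|$ and of the same quantity for $\bar b$ and $B$. These differences and $\zeta_a^y$ are centered averages of $D$ i.i.d. terms. Thus $\mathbb E\gamma_\ell^2+\mathbb E|\zeta_a^y|^2\le C/D$.

Let $j$ lie in layer $\ell$, and put $g=\tilde h_a^{\ell-1}-\bar h_a^\ell$. Then $\mathbb E\|g\|^2\le C\varepsilon^2$. By (12), on $\mathcal A_W$,

$$|\zeta_{a,j}^h|\le|\langle u_j,g\rangle|+C\Lambda_j(\|g\|+\gamma_\ell).$$

The vector $g$ depends only on the embeddings and on the layers before $\ell$. Conditioning on these and using Lemma 4.1 gives

$$\mathbb E\big[\mathbf 1_{\mathcal A_W}\Lambda_j^{2K+2}|\zeta_{a,j}^h|^2\big]\lesssim\varepsilon^2 .$$

For $\zeta^b_{a,j}$, take $g=\tilde b_a^\ell-\bar b_a^\ell$, which involves only the layers after $\ell$. Averaging over $j$ completes the proof. ∎

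*Proof of Proposition 4.4.* The argument is deterministic. Put $\delta u_k=u_k-\bar u_k$, $\delta v_k=v_k-\bar v_k$ and

$$\mathcal E_k=\|\Lambda^{K+1-k}\delta u_k\|_F+\|\Lambda^{K+1-k}\delta v_k\|_F .$$

Then $\mathcal E_0=0$. Fix $k\le K$, and let $r=K+1-k\ge1$. Assume that $\mathcal E_k$ and $\zeta$ are below a small constant, independent of $R_D$. Since $\zeta\ge1/L\ge1/n$, both $1/L$ and $\mu$ are then small too.

**Step 1: the interaction between units.** For two families $f,f'$, define the $n\times n$ matrix

$$T(f,f')_{jj'}=\tfrac1n\langle f_j,f'_{j'}\rangle\mathbf 1_{\ell(j')<\ell(j)} .$$

Let $T_I$ be its restriction to $I\times I$, where $I$ is a union of consecutive layers. Bounding the operator norm by the Frobenius norm gives

$$
\|T_I(f,f')\|\le\min\big(\|f\|_{{\rm op},I}\|f'\|_{F,I},\ \|f\|_{F,I}\|f'\|_{{\rm op},I}\big). \tag{17}
$$

For the initial weights we use bisection. Let $t_m$ be the largest value of $\|T_I(u,v)\|$ over sets $I$ with at most $2^m$ layers, so that $t_0=0$. Split such a set into consecutive parts $I_1,I_2$ with at most $2^{m-1}$ layers each. The off-diagonal block is not truncated, so its norm is at most $\|u\|_{{\rm op},I_2}\|v\|_{{\rm op},I_1}$. By (14),

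$$t_m\le t_{m-1}+C(2^{m-1}/L+\mu).$$

We only need $m\le\log_2(2n)$, and then $m\mu\le2\sqrt\mu$. Summing, and repeating the argument with (15), we get

$$
\|T_I(u,v)\|\le C(|I|/n+\sqrt\mu),\qquad\|T(\Lambda^ru,v)\|+\|T(u,\Lambda^rv)\|\lesssim1. \tag{18}
$$

Since $\|\bar u_{k,j}-u_j\|\le C\Lambda_j$, Lemma 4.2 gives

$$\|u_k-u\|_{F,I}\le C(|I|/n+\mu)^{1/2}+\mathcal E_k,\qquad\|\Lambda^r(u_k-u)\|_F\lesssim1,$$

and likewise for $v_k-v$. Write $T_k=T(u_k,v_k)$. Bilinearity, (17) and (18) yield

$$
\|(T_k)_I\|\le C\Big(\frac{|I|}n+\sqrt\mu+\mathcal E_k^2\Big),\qquad\|\Lambda^rT_k\|+\|\Lambda^rT_k^\top\|+\|\Lambda^ru_k\|_{\rm op}+\|\Lambda^rv_k\|_{\rm op}\lesssim1. \tag{19}
$$

**Step 2: a resolvent bound.** By (19) and our smallness assumption, the layers split into at most $C$ consecutive groups $I$ with $\|\rho'\|_\infty\|(T_k)_I\|\le\frac12$. Let $G$ be diagonal with entries bounded by $\|\rho'\|_\infty$. For these groups, $\mathrm{Id}-T_kG$ is block triangular. Its diagonal blocks have inverses of norm at most $2$, and its other blocks have norm at most $C$. Block substitution gives $\|(\mathrm{Id}-T_kG)^{-1}\|\le C$. The same holds with $T_k^\top$. Using (19) once more,

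$$
X=T_kGX+F\quad\text{or}\quad X=T_k^\top GX+F\qquad\Longrightarrow\qquad|\Lambda^rX|_n\lesssim|\Lambda^rF|_n. \tag{20}
$$

**Step 3: the forward pass.** Fix a sample at step $k$ and omit the index $a$. Let $\delta P=P-\bar P$, and write $\rho(P)-\bar\phi=G\,\delta P$ with $G$ as above. Then

$$
h^\ell-\tilde h^\ell=\frac1n\sum_{\ell(j)\le\ell}\big[(G\,\delta P)_jv_{k,j}+\bar\phi_j\,\delta v_{k,j}\big]. \tag{21}
$$

Pairing with the input weights gives

$$\delta P=T_kG\,\delta P+T(u_k,\delta v_k)\bar\phi+\big(\langle\delta u_{k,j},\tilde h^{\ell(j)-1}\rangle\big)_j+\zeta^h .$$

We have $|\bar\phi|_n\le C$ and $\|\tilde h^\ell\|\le C$. Thus (17), (19) and (20) give $|\Lambda^r\delta P|_n\lesssim\mathcal E_k+\zeta$.

The right side of (21) has norm at most $C\|v_k\|_{\rm op}|\delta P|_n+C\mathcal E_k$. Using also $\zeta^y$ and the Lipschitz bound on $\nabla\mathrm{loss}_i$, we obtain

$$
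\max_\ell\|h^\ell-\bar h^\ell\|+|\hat y-y|+\|b^L-\bar b^L\|\lesssim\mathcal E_k+\zeta. \tag{22}
$$

**Step 4: the backward pass.** Let $\delta Q=Q-\bar Q$ and $G'=\mathrm{diag}(\rho'(P_j))$. Then $\rho'(P)Q-\bar\psi=G'\delta Q+\omega$, with $|\omega_j|\le C\Lambda_j|\delta P_j|$. Since $r\ge1$, Step 3 gives $|\omega|_n\lesssim\mathcal E_k+\zeta$. As before,

$$b^\ell-\tilde b^\ell=b^L-\bar b^L+\frac1n\sum_{\ell(j)>\ell}\big[(G'\delta Q+\omega)_ju_{k,j}+\bar\psi_j\,\delta u_{k,j}\big],$$

$$\delta Q=T_k^\top(G'\delta Q+\omega)+T(\delta u_k,v_k)^\top\bar\psi+\big(\langle v_{k,j},b^L-\bar b^L\rangle+\langle\delta v_{k,j},\tilde b^{\ell(j)}\rangle\big)_j+\zeta^b .$$

By (17), (19), (20) and (22),

$$|\Lambda^r\delta Q|_n+\max_\ell\|b^\ell-\bar b^\ell\|\lesssim\mathcal E_k+\zeta .$$

**Step 5: the update.** Compare (2) with the definition of the reference weights. Steps 3 and 4, together with $\|\bar h^\ell-\bar h^{\ell-1}\|\le C\zeta$, give

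$$
\|\delta u_{k+1,j}-\delta u_{k,j}\|+\|\delta v_{k+1,j}-\delta v_{k,j}\|\lesssim\Lambda_j(\mathcal E_k+\zeta)+\sum_i\big(\Lambda_j|\delta P_{(k,i),j}|+|\delta Q_{(k,i),j}|\big).
$$

Multiply by $\Lambda_j^{r-1}$ and take the norm $|\cdot|_n$. This gives $\mathcal E_{k+1}\lesssim\mathcal E_k+\zeta$.

For $C_1$ large, induction shows that the smallness assumption holds at every step $k\le K$, and that $\mathcal E_k\lesssim\zeta$. Then (22) proves the proposition. ∎

## 5 Properties of the limit dynamics

### 5.1 Proof of Theorem 2.3

Since $U$ and $V$ are independent and $V$ is centered, the passes at step $0$ are constant in depth: $H_0=xw_{\rm in}$, $y_0=0$ and $B_0=-w_{\rm out}$. Put

$$X=Uw_{\rm in},\qquad Y=Vw_{\rm out},\qquad A=\rho'(x_1X)\in(0,1].$$

Then $\Delta U_1=\eta_ux_1AYw_{\rm in}$ and $\Delta V_1=\eta_v\rho(x_1X)w_{\rm out}$.

By Lemma 3.1, the drift of $H_1$ is a function of $w_{\rm out}$ alone, so it is orthogonal to $w_{\rm in}$. With $\theta=\eta_ux_1x$, we therefore have

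$$H_1(s,x)=xw_{\rm in}+F_{s,x}(w_{\rm out}),\qquad P_1=UH_1+\theta AY,$$

where $F_{0,x}=0$ and

$$
\partial_sF_{s,x}(t)=\sigma_v^2\,\mathbb E\Big[\frac{\rho(P_1+J_v\theta At)-\rho(P_1)}{J_v}\Big]+\eta_v\,\mathbb E[\rho(P_1)\rho(x_1X)]\,t. \tag{23}
$$

On $\{J_v=0\}$, the quotient means $\theta At\,\rho'(P_1)$. We will use that all derivatives of $\tanh$ are bounded, and that $\rho^{(m)}(0)\ne0$ for every odd $m$.

**Rank.** If $\kappa_v=\delta_0$, then $F_{s,x}$ is linear and the dimension is at most $2$.

Suppose that $\kappa_v\ne\delta_0$. Since $\rho(0)=0$, Grönwall's lemma gives $\sup_s\|P_1(s,x)\|_{L^2}\le C|x|$. Differentiate (23) $m\ge2$ times in $t$ and integrate in depth. Locally uniformly in $t$,

$$
\theta^{-m}F_{s,x}^{(m)}(t)\xrightarrow[x\to0]{}s\,\sigma_v^2\,\rho^{(m)}(0)\,\mathbb E[A^m]\int z^{m-1}d\kappa_v .
$$

The limit is nonzero for every odd $m\ge3$.

Choose distinct points $t_0,t_1,\dots$ in the support of $\pi_0$. The divided difference $F_{s,x}[t_0,\dots,t_m]$ equals $F_{s,x}^{(m)}/m!$ at a point in the convex hull of its nodes. For odd $m\ge3$, it is thus asymptotic to a nonzero multiple of $x^m$ as $x\to0$. These functions of $x$ are linearly independent.

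If the $H_1(s,x)$ spanned a finite-dimensional space, so would the $F_{s,x}$ in $L^2(\pi_0)$. By continuity, so would their restrictions to the support. All the divided differences would then lie in a finite-dimensional space of functions of $x$, a contradiction.

**Recovering $\kappa_u$.** Take $\eta_u=0$. As $\eta_v\to0$, (23) gives

$$y_1(x)/\eta_v\to\mathbb E[\rho(xX)\rho(x_1X)].$$

Differentiate this limit at the origin, once in $x_1$ and an odd number of times in $x$. This yields all even moments of $X$. Its odd moments vanish by symmetry. By (6), we obtain all even moments of $\kappa_u$. They determine this measure, since it is symmetric and has an exponential moment.

**Recovering $\kappa_v$.** Fix $\theta>0$. Take $\eta_v=0$, $x=x_1$ and $\eta_u=\theta/x^2$, and let $x\to0$. Then $A\to1$. By Grönwall's lemma, $y_1(x)\to\langle w_{\rm out},F(1)\rangle$, where

$$\partial_sF=V^*\rho(UF+\theta Y),\qquad F(0)=0 .$$

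Let $\tilde\kappa_v\ne\kappa_v$ be symmetric, and define $\tilde V,\tilde Y,\tilde F$ from it, with the same $U$. The moments of the two measures first differ at an order $m-1$, with $m\ge3$ odd. Both $F$ and $\tilde F$ are $O(\theta)$ in $\mathcal H$. Write

$$
\partial_s(F-\tilde F)=V^*\big[\rho(UF+\theta Y)-\rho(U\tilde F+\theta Y)\big]+\big[V^*\rho(U\tilde F+\theta Y)-\tilde V^*\rho(U\tilde F+\theta\tilde Y)\big].
$$

In the first bracket we may subtract $\rho(UF)-\rho(U\tilde F)$, on which $V^*$ vanishes. What remains is bounded by $C\theta|Y||U(F-\tilde F)|$. By independence, the first term has norm at most $C\theta\|F-\tilde F\|$.

By Taylor's formula, the second term is

$$\sum_{l=1}^m\frac{\theta^l}{l!}\,\mathbb E[\rho^{(l)}(U\tilde F)]\,\big(V^*[Y^l]-\tilde V^*[\tilde Y^l]\big)+O(\theta^{m+1}).$$

Lemma 3.1 gives

$$V^*[Y^l]=\sigma_v^2\sum_{t=1}^l\binom lt\mathbb E[Y^{l-t}]\,w_{\rm out}^t\int z^{t-1}d\kappa_v .$$

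By (6), the differences in the sum vanish for $l<m$. For $l=m$, the difference is $\sigma_v^2w_{\rm out}^m\int z^{m-1}d(\kappa_v-\tilde\kappa_v)$. Moreover, $\mathbb E\rho^{(m)}(U\tilde F)=\rho^{(m)}(0)+O(\theta)$. Grönwall's lemma now gives

$$F(1)-\tilde F(1)=c'\theta^mw_{\rm out}^m+O(\theta^{m+1}),\qquad c'\neq0 .$$

Since $\langle w_{\rm out},w_{\rm out}^m\rangle>0$, the two limits of $y_1$ differ for small $\theta$. ∎

### 5.2 Proof of Theorem 2.4

**The Gaussian case.** When $J_u=J_v=0$, formulas (11) and (13) express each drift as a linear combination of states already computed. By induction, every $H_k(s,x)$ and $B_k(s,x_i)$ is a multiple of $w$. Distinct trajectories of the Lipschitz equation (7) cannot meet, so they keep their order on this line. The trajectory from $0$ is constant. This proves part 1.

For part 2, the idea is that a sparse unit rarely reads an outlier coordinate. The outliers then provide the kind of extra dimension that is added by hand in [DDT19]. We turn this into a local Polyak–Łojasiewicz inequality, a tool used for linearly parameterized ResNets in [BPV22]. All constants below are independent of $\alpha$.

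**Step 1: a descent inequality.** When $\eta_u=0$, the terms of (7) and (8) that contain the initial noise $V$ vanish by independence. For $A\in C([0,1];L^2(\Omega;\mathcal H))$, consider

$$\partial_sH_i=\mathbb E[\rho(UH_i)A],\quad H_i(0)=x_iw,\qquad\partial_s\beta_i=-U^*[\rho'(UH_i)\langle A,\beta_i\rangle],\quad\beta_i(1)=w .$$

Put $g_i=\langle w,H_i(1)\rangle-y_i^*$, and define

$$\mathcal L(A)=\tfrac12|g|_N^2,\qquad\mathcal D(A)=\frac1N\sum_ig_i\,\rho(UH_i)\beta_i .$$

Then $A_k=\Delta V_k$ satisfies $A_{k+1}=A_k-\eta_v\mathcal D(A_k)$. We use the norms $\|A\|_2^2=\int_0^1\mathbb E\|A(s)\|^2ds$ and $\|A\|_\infty=\sup_s\operatorname{ess\,sup}\|A(s)\|$. Since $|\rho|,|\rho'|\le1$,

$$
\|H_i(s)-x_iw\|\le\sqrt s\,\|A\|_2,\qquad\|\beta_i(s)\|\le e^{\sigma_u\|A\|_2}. \tag{24}
$$

Suppose that $\|A\|_\infty\le m$, and let $H_i'$ correspond to another parameter $A'$. Grönwall's lemma gives $\|H_i'-H_i\|\le e^{\sigma_um}\|A'-A\|_2$. Also,

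$$
\partial_s\langle\beta_i,H_i'-H_i\rangle=\mathbb E\Big[\big(\rho(UH_i')-\rho(UH_i)-\rho'(UH_i)U(H_i'-H_i)\big)\langle A,\beta_i\rangle+\rho(UH_i')\langle A'-A,\beta_i\rangle\Big].
$$

Integrating shows that $g_i(A')-g_i(A)=\langle\rho(UH_i)\beta_i,A'-A\rangle_2+O_m(\|A'-A\|_2^2)$. Hence

$$
\mathcal L(A')\le\mathcal L(A)+\langle\mathcal D(A),A'-A\rangle_2+C_m\|A'-A\|_2^2. \tag{25}
$$

**Step 2: the outlier direction.** Let $\chi=\sqrt2\,w\,\mathbf 1_{|w|=(2\alpha)^{-1/2}}$. Then $\|\chi\|=1$, $\langle\chi,w\rangle=1/\sqrt2$ and $\int|\chi|\,d\pi_\alpha=\sqrt\alpha$. By (5),

$$|\log\mathbb Ee^{\mathrm itU\chi}|\le\sigma_u^2\int\min\Big(\frac{t^2}2,\frac{2|t|\sqrt\alpha}{|z|}\Big)\kappa_u(dz).$$

This tends to $0$ with $\alpha$, because $\kappa_u(\{0\})=0$. Since $U\chi$ is bounded in $L^2$, it follows that $\mathbb E|U\chi|\to0$.

If $\|A\|_\infty\le m$, then $|\partial_s\langle\beta_i,\chi\rangle|\le me^{\sigma_um}\,\mathbb E|U\chi|$. For $\alpha\le\alpha_0(m)$, we therefore have $\langle\beta_i(s),\chi\rangle\ge\frac12$ for all $i$ and $s$.

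**Step 3: a lower bound on the gradient.** By Step 2 and (5), $Uw$ converges in law, as $\alpha\to0$, to an infinitely divisible variable of variance $\sigma_u^2/2$. A nonconstant infinitely divisible variable has unbounded support [Sat99, Section 24].

A nontrivial combination $\sum_ic_i\tanh(x_it)$ is not identically zero. Indeed, among the terms with $c_i\ne0$, the one with the largest $|x_i|$ has a complex pole that no other term shares. After multiplication by $\prod_i\cosh(x_it)$, the combination becomes a finite sum of real exponentials, so it has finitely many real zeros.

The limiting Gram matrix of the variables $\rho(x_iUw)$ is thus positive definite. So there is $\nu>0$ such that, for all small $\alpha$,

$$\Big\|\frac1N\sum_ic_i\rho(x_iUw)\Big\|_{L^2}\ge2\nu\,|(c_i)|_N\qquad\text{for all }(c_i)\in\mathbb R^N .$$

By (24), the same bound holds for the $\rho(UH_i(s))$, with constant $\nu$, as long as $\sigma_u\sqrt s\|A\|_2\le\nu$. Apply it with $c_i=g_i\langle\beta_i(s),\chi\rangle$. This bounds $\langle\mathcal D(A)(s),\chi\rangle$ from below in $L^2$ at these depths. Integrating over them gives

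$$
\|\mathcal D(A)\|_2\ge\frac{\gamma\sqrt{\mathcal L(A)}}{1+\|A\|_2},\qquad\gamma=\frac\nu2\min\Big(1,\frac\nu{\sigma_u}\Big), \tag{26}
$$

whenever $\|A\|_\infty\le m$ and $\alpha\le\alpha_0(m)$, after decreasing $\alpha_0(m)$ if needed. The constant $\gamma$ does not depend on $m$.

**Step 4: the iterates stay bounded.** The initial loss $\mathcal L_0=\frac1{2N}\sum_i(x_i-y_i^*)^2$ does not depend on $\alpha$. Set

$$R_*=e^{4\sqrt{\mathcal L_0}/\gamma},\qquad m=6e^{\sigma_uR_*}R_*^2\sqrt{\mathcal L_0}/\gamma^2,\qquad\alpha_0=\alpha_0(m),\qquad\eta_0=\frac1{2C_m}.$$

Assume that $\|A_t\|_\infty\le m$ for $t\le k$. We may assume that $\mathcal L_t>0$ for these $t$, since otherwise the iteration has stopped. Let $r_t=\eta_v\sum_{t'<t}\|\mathcal D(A_{t'})\|_2$, so that $\|A_t\|_2\le r_t$. By (25) and (26), for $t\le k$,

$$
\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta_v\|\mathcal D(A_t)\|_2^2}{4\sqrt{\mathcal L_t}}\ge\frac\gamma4\,\frac{r_{t+1}-r_t}{1+r_t}\ge\frac\gamma4\log\frac{1+r_{t+1}}{1+r_t}.
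$$

Summing gives $1+r_t\le R_*$ for $t\le k+1$. The first inequality above and (26) then give

$$
\sqrt{\mathcal L_t}-\sqrt{\mathcal L_{t+1}}\ge\frac{\eta_v\gamma^2}{4R_*^2}\sqrt{\mathcal L_t}. \tag{27}
$$

It follows that $\eta_v\sum_{t\le k}\sqrt{\mathcal L_t}\le4R_*^2\sqrt{\mathcal L_0}/\gamma^2$. By (24), $\|\mathcal D(A_t)\|_\infty\le e^{\sigma_uR_*}\sqrt{2\mathcal L_t}$. Together these bounds give $\|A_{k+1}\|_\infty\le m$.

By induction, (27) holds at every step. Part 2 follows with $c_*=\gamma^2/(2R_*^2)$. ∎

## Appendix A. A quantitative Lévy limit theorem

We keep the notation $Y^d,\mathbf S,\mathbf S^{(d)},\mathbf Z$ of Lemma 4.5. Let $(X_t)$ be the Lévy process with $X_1$ distributed as $\mathbf Z$.

Assumption 2, Lemma 3.2 and (6) give $\mathbb E|Y^d|^m\le C_m/D$ and $\mathbb E|X_t|^m\le C_mt$, for even $m\ge2$ and $t\le1$. Consider any sum of at most $D$ independent terms, each distributed as $Y^1$ or $X_{1/D}$. By Rosenthal's inequality, each of its moments is bounded uniformly in $D$.

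**Lemma A.1.** *If $f$ is $3$-tame, then*

$$\|\mathbb E_Wf(\mathbf S)-\mathbb E_Wf(\mathbf S^{(d)})\|_{L^4}\le\frac CD,\qquad\|\mathbb E_Wf(\mathbf S^{(d)})-\mathbb Ef(\mathbf Z)\|_{L^2}\le C\epsilon_D .$$

*Proof.* For $\kappa\in\mathcal K$, define

$$\mathcal G^h_{\kappa,w}f(x)=\sigma_u^2\int\!\!\int_0^1(1-t)\,\nabla_h^2f\big(x+(tz\mathbf H(w),0)\big)[\mathbf H(w),\mathbf H(w)]\,dt\,\kappa(dz).$$

Define $\mathcal G^b_{\kappa,w}$ in the same way from $\sigma_v$, $\mathbf B$ and the second block of variables. Tameness and an optimal coupling give, for either operator,

$$
|\mathcal G_{\kappa,w}f(x)-\mathcal G_{\kappa',w}f(x')|\le C(1+|x|+|x'|+|w|)^C\big(|x-x'|+\mathcal W_2(\kappa,\kappa')\big). \tag{28}
$$

Add the two blocks of $Y^d$ one after the other. Taylor's formula and (3) give the exact identity

$$
\mathbb E[f(x+Y^d)\mid W^d=w]-f(x)=\frac1D\Big(\mathcal G^h_{\kappa_u^D,w}f(x)+\mathbb E\,\mathcal G^b_{\kappa_v^D,w}f\big(x+(\xi_u\mathbf H(w),0)\big)\Big). \tag{29}
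$$

Taking $x=\mathbf S^{(d)}$ proves the first estimate. The variable $\mathbb E_Wf(\mathbf S^{(d)})$ does not depend on $W^d$, so the Efron–Stein inequality gives

$$\operatorname{Var}(\mathbb E_Wf(\mathbf S))\le\sum_d\|\mathbb E_Wf(\mathbf S)-\mathbb E_Wf(\mathbf S^{(d)})\|_{L^2}^2\le C/D .$$

It remains to compare the means. By (5), the generator of $X$ is $\mathcal G=\int(\mathcal G^h_{\kappa_u,w}+\mathcal G^b_{\kappa_v,w})\,\pi(dw)$. Dynkin's formula gives

$$\mathbb Ef(x+X_{1/D})-f(x)=\int_0^{1/D}\mathbb E\,\mathcal Gf(x+X_t)\,dt .$$

By (28), this expression and the $\pi$-average of (29) both equal $\frac1D\mathcal Gf(x)$, up to an error of at most $C(1+|x|)^C\epsilon_D/D$.

Following Lindeberg, replace the i.i.d. vectors $Y^1,\dots,Y^D$ one at a time by independent copies of $X_{1/D}$. By the moment bounds above, each replacement changes the mean of $f$ by at most $C\epsilon_D/D$. Hence $|\mathbb Ef(\mathbf S)-\mathbb Ef(\mathbf Z)|\le C\epsilon_D$. Together with the variance bound and the first estimate, this proves the second estimate. ∎
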